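# MultiPass Detection Attains the Multiple-Access Capacity of Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Support recovery can be viewed as communication over a multiple access channel, whose capacity region gives a lower bound on the number of measurements. We show that this bound is attained, with its exact constant, in polynomial time. One random measurement matrix and one MultiPass detector work for every profile of nonzero values, and neither is told these values, their distribution, or the noise variance. The result holds for any growing sublinear sparsity, over a wide range of signal-to-noise ratios, and for multiple measurement vectors. Recovery is exact when the sparsity is at most a small power of the dimension, and the fraction of errors vanishes otherwise. A converse shows that no matrix of the same power and no decoder can do better, even if both are tailored to the nonzero values. Outside the capacity region, the detector finds almost all of any group of entries that is decodable with the rest treated as noise.**

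***Index Terms*—Sparse signal recovery, MultiPass algorithms, multiple access channel, successive interference cancellation, spatial coupling**

## I. Introduction

Consider the model

$$Y = AX + N,$$

where $A\in\mathbb{R}^{n\times m}$ is the measurement matrix, $X\in\mathbb{R}^{m\times d}$ is the signal, and $N$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. The usual sparse recovery problem is the case $d=1$. Let $\mathbf x_j^{\mathsf T}$ be the $j$th row of $X$. We wish to recover the support $\mathcal S=\{j:\mathbf x_j\ne\mathbf 0\}$, which has size $k\ll m$. The matrix obeys the power constraint $\mathsf E\|A\|_F^2\le nm$, and $\mathrm{SNR}\triangleq\|X\|_F^2/\sigma^2$.

Each nonzero entry acts as a user of a multiple access channel (MAC), and its position is its message. For $\mathcal T\subseteq\mathcal S$, define

$$\Gamma(\mathcal T)\triangleq\sum_{i\in\mathcal T}\mathbf x_i\mathbf x_i^{\mathsf T},\qquad C(\mathcal T)\triangleq\tfrac12\log\det\big(I+\Gamma(\mathcal T)/\sigma^2\big).$$

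The capacity region of this channel leads to the benchmark

$$n^\star\triangleq\max_{\emptyset\ne\mathcal T\subseteq\mathcal S}\frac{|\mathcal T|\,L}{C(\mathcal T)},\qquad L\triangleq\log\frac mk. \tag{1}$$

For fixed $k$, Jin, Kim and Rao [2] proved that (1) is the exact threshold when $d=1$, and Jin and Rao [3] treated general $d$. Sharp thresholds for growing $k$ are known under further assumptions on the amplitudes [4], [5]. All these results use exhaustive search. The MAC viewpoint also led Jin and Rao to the MultiPass Lasso [1], which detects groups of entries in succession and projects them out. This raises the question of whether an efficient procedure of that kind can reach (1).

Existing efficient methods fall into two classes. The first uses i.i.d. Gaussian matrices. There, Lasso needs at least about $2k\log(m-k)$ measurements for support recovery [6], and message passing also stays above the information-theoretic limit [7], [8]. This gap is believed to be computational [9].

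The second class designs the matrix or the received powers. Power shaping improves sequential detection [10], and it achieves capacity for superposition codes with prescribed amplitudes [11]. Spatial coupling gives optimal compressed sensing for a known prior at linear sparsity [12], [13], capacity-achieving superposition codes [14], and many-user schemes for a known fading law [15]. Its universality over multiple access channels was observed in [16], [17], which are the closest precedents for the idea used here. To our knowledge, no earlier polynomial-time method attains (1) for arbitrary unknown nonzero values.

Our contributions are as follows. First, we construct a tapered Gaussian matrix and a MultiPass detector that succeed with $(1+\epsilon)n^\star$ measurements for every amplitude profile. Second, we prove a matching converse for all matrices. Together, these extend the thresholds of [2], [3] to growing sparsity and show that efficient, profile-blind decoding costs nothing to first order. Third, we give a guarantee for $n<n^\star$.

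Section II presents the scheme and the theorems. Section III gives examples, and Section IV concludes. The proofs are in the appendices.

*Notations.* Logarithms are natural, and $[m]=\{1,\dots,m\}$. The symbol $\preceq$ is the positive semidefinite order, and $\triangle$ is the symmetric difference. Throughout, $d\in\mathbb N$ and $\epsilon\in(0,1]$ are fixed, and implied constants may depend on them.

## II. The MultiPass Detector

### A. Motivation

Let $d=1$. A correlation detector finds an entry once its signal-to-interference-plus-noise ratio (SINR) exceeds about $2L$. With an i.i.d. matrix and equal amplitudes, every entry has SINR below $n/k$. Successive cancellation therefore cannot get started until $n$ is about $2kL$, however small the noise is.

Rate splitting [18] and power allocation [11] overcome this by imposing a decoding order, which is computed from the channel gains. Here the gains are unknown, so the order has to arise by itself.

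To this end, we place the columns along a line and let each block of rows see a tapered window of that line. Detection starts at one end and travels along the line. Entries of different sizes advance with different fronts, which we do not control. Suppose that the fronts of some set $\mathcal T$ of entries all stop. The SINRs at these fronts then add up to at least about $2nC(\mathcal T)$, *wherever the fronts are*. Each of these SINRs is at most about $2L$, so a stall exhibits a violated capacity inequality.

This summation is related to the chain rule behind decision feedback detection [19] and to potential-function proofs of threshold saturation [20].

### B. The Tapered Matrix and the MultiPass Detector (MPD)

Choose a parameter $\Lambda\ge\max\{1,\log(1+\mathrm{SNR})\}$ and set

$$\eta=\frac{\epsilon}{30},\quad w=\Big\lceil\frac1\eta\log\Big(1+\Lambda+\log\frac1\eta\Big)\Big\rceil,\quad M=\Big\lceil\frac w\eta\Big\rceil,\quad R=M+w.$$

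Thus $R=O(\log(1+\Lambda))$. For $s\ge0$, let

$$H(s)=e^{\eta s}-1,\qquad \Psi(s)=e^{-H(s)},\qquad \phi(s)=\eta e^{\eta s}\Psi(s).$$

For $s<0$, let $H(s)=\phi(s)=0$ and $\Psi(s)=1$. Then $\phi$ is a probability density, it is nonincreasing on $[0,\infty)$, and $\Psi(s)=\int_s^\infty\phi$.

Split the rows into $R$ blocks of $b=n/R$ rows, indexed by $r\in\mathcal R=\{-w,\dots,M-1\}$. If $R$ does not divide $n$, leave fewer than $R$ rows unused. Draw positions $u_1,\dots,u_m$ uniformly from $[0,M)$ and vectors $\mathbf g_{r,j}\sim\mathcal N(\mathbf 0,I_b)$, all independently. In block $r$, the $j$th column of $A$ is

$$\sqrt{p_{r,j}}\;\mathbf g_{r,j},\qquad p_{r,j}\triangleq\frac{R}{1+\eta}\,\phi(u_j-r). \tag{2}$$

Since $\sum_r\phi(u-r)\le\phi(0)+\int\phi=1+\eta$, the power constraint holds.

Let $Y_r$ be the $r$th block of $Y$. The detector knows the vectors $\mathbf g_{r,j}$ and proceeds as follows.

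**Step 1:** Let $\mathcal S^{(0)}=\emptyset$, $l=1$, and $\tau=2(1+\eta)L$.

**Step 2:** For each block $r$, let $P_r^\perp$ be the projection onto the orthogonal complement of $\{\mathbf g_{r,j}:j\in\mathcal S^{(l-1)}\}$. Let $\Pi_r$ be the projection onto the column space of the residual $P_r^\perp Y_r$. For $j\notin\mathcal S^{(l-1)}$, compute the score

$$Z_j=\sum_{r\in\mathcal R}\|\Pi_r\mathbf g_{r,j}\|_2^2,$$

and set $\mathcal S^{(l)}=\mathcal S^{(l-1)}\cup\{j:Z_j\ge\tau\}$.

**Step 3:** If no index was added, or if $l=\lceil L^3\rceil$, output $\hat{\mathcal S}=\mathcal S^{(l)}$. Otherwise, increase $l$ by one and return to Step 2.

### C. Observations on MPD

*1) Inner Detector:* The projection step is that of [1]. The inner Lasso is replaced by thresholding, as in [21], with the rank-aware score of [22]. For $d=1$, the score is a sum of squared correlations with the normalized block residuals. Blocks with heavy interference are thus discounted automatically.

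*2) Side Information:* The matrix depends on the signal only through the upper bound $\Lambda$. The detector needs $L$ only up to a factor $1+o(1)$, because all estimates below have constant slack. If $k=m^{o(1)}$, it can use $\log m$ and need not know $k$.

*3) Complexity:* A pass costs $O(nmd+n|\hat{\mathcal S}|^2)$ arithmetic operations. Because the taper decays doubly exponentially, the number of blocks need only grow like $\log\log\mathrm{SNR}$.

### D. Analysis of MPD

We consider sequences of problems, with deterministic signals $X$, along which

$$L\to\infty,\qquad \Lambda\le L^2,\qquad \frac{n}{(k+\Lambda L)\log^2(1+\Lambda)}\to\infty. \tag{3}$$

Probabilities are over $A$ and $N$. Put $c=\eta^2/10$.

**Theorem 1 (Achievability).** *Assume (3) and $n\ge(1+\epsilon)n^\star$. With probability tending to one, MPD with the matrix (2) satisfies*

$$|\hat{\mathcal S}\triangle\mathcal S|\le 2k\,(k/m)^{c}.$$

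*In particular, $\mathsf P(\hat{\mathcal S}=\mathcal S)\to1$ if $k\le m^{c/2}$.*

*Remark 1.* Taking $\mathcal T=\mathcal S$ in (1) gives $n^\star\ge2kL/(d\Lambda)$. Hence (3) already follows from $n\ge n^\star$ whenever

$$\Lambda\log^2(1+\Lambda)=o(L)\quad\text{and}\quad\Lambda^2\log^2(1+\Lambda)=o(k).$$

For bounded SNR, this asks only that $k\to\infty$ and $k=o(m)$. If instead the ratios $\|\mathbf x_i\|_2/\sigma$ are bounded, it suffices that $k\to\infty$ and $\log k\,(\log\log k)^2=o(\log m)$.

The converse allows the matrix and the decoder to know the nonzero values.

**Theorem 2 (Converse).** *Let $k\le m/2$, and place $k$ given nonzero vectors in distinct, uniformly random rows of $X$. Let $A$ be any matrix, possibly random but independent of the placement and the noise, with $\mathsf E\|A\|_F^2\le nm$. Let $\hat{\mathcal S}$ be any estimator with $|\hat{\mathcal S}|\le2k$. For every nonempty subcollection $\mathcal T$ of the given vectors, the expected fraction of $\mathcal T$ whose positions lie in $\hat{\mathcal S}$ is at most*

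$$\frac{m}{m-k}\cdot\frac{nC(\mathcal T)}{|\mathcal T|L}+\frac{\log5}{L}.$$

*Consequently, if $L\to\infty$ and $n\le(1-\epsilon)n^\star$, every estimator has $\mathsf P(\hat{\mathcal S}=\mathcal S)\le1-\epsilon+o(1)$.*

*Remark 2.* In the range of Remark 1 with $k=m^{o(1)}$, the two theorems match. The least number of measurements for reliable exact support recovery is $(1+o(1))n^\star$, with or without the restriction to polynomial time, and with or without knowledge of the nonzero values.

### E. Operation Outside the Capacity Region

A few very weak entries can make $n^\star$ large. A group detector should then decode the other entries and treat the weak ones as noise. For a MAC with known gains, the best such group is the maximum decodable subset of [23]. MPD needs no knowledge of this group.

**Theorem 3.** *Assume (3). Let $\mathcal S_0\subseteq\mathcal S$ satisfy*

$$n\big[C(\mathcal T\cup\mathcal S_0)-C(\mathcal S_0)\big]\ge(1+\epsilon)|\mathcal T|L\quad\text{for all }\mathcal T\subseteq\mathcal S\setminus\mathcal S_0. \tag{4}$$

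*With probability tending to one, $\hat{\mathcal S}$ contains all but $o(k)$ elements of $\mathcal S\setminus\mathcal S_0$, and $|\hat{\mathcal S}\setminus\mathcal S|\le k(k/m)^c$.*

For $\delta\in(0,1)$, let $n^\star(\delta)$ be the maximum in (1) restricted to $|\mathcal T|\ge\delta k$.

**Corollary 1.** *If (3) holds and $n\ge(1+\epsilon)n^\star(\delta)$, then MPD makes at most $(\delta+o(1))k$ errors with probability tending to one. If $L\to\infty$ and $n\le(1-\epsilon)n^\star(\delta)$, then every scheme in Theorem 2 misses at least $(\epsilon-o(1))\delta k$ entries on average.*

*Proof:* Let $\mathcal S_0$ maximize $(1+\epsilon)|\mathcal T|L-nC(\mathcal T)$, with $\mathcal S_0=\emptyset$ if the maximum is zero. Then $|\mathcal S_0|<\delta k$, and maximality gives (4). Theorem 3 yields the first claim, and Theorem 2 the second. ∎

Letting $\delta$ decrease to zero, MPD is also first-order optimal for recovery with a vanishing fraction of errors. At bounded SNR, this holds for every growing $k=o(m)$.

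## III. Examples and Comparisons

### A. Equal Amplitudes

Let $d=1$ and let all nonzero entries have the same magnitude. The maximum in (1) is attained at $\mathcal T=\mathcal S$, so

$$n^\star=\frac{2k\log(m/k)}{\log(1+\mathrm{SNR})}.$$

The requirement $2k\log(m-k)$ of Lasso with an i.i.d. matrix [6] is asymptotically at least $\log(1+\mathrm{SNR})$ times this. The factor is about $6.9$ at 30 dB. It is about $\log k$ when the entries and the noise level are constants.

### B. Two Amplitude Levels

The analysis in [1] considers $k_h$ entries equal to $x_{\rm high}$ and $k_l$ entries equal to $x_{\rm low}\le x_{\rm high}$. For a given size, the worst $\mathcal T$ consists of the weakest entries. On each of the ranges $[1,k_l]$ and $[k_l,k]$, the ratio in (1) is quasiconvex in $|\mathcal T|$, and on the first it is increasing. Hence

$$n^\star=\max\left\{\frac{2k_lL}{\log(1+k_lx_{\rm low}^2/\sigma^2)},\ \frac{2kL}{\log\big(1+(k_lx_{\rm low}^2+k_hx_{\rm high}^2)/\sigma^2\big)}\right\}.$$

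When the first term dominates, the bottleneck is the weak group after the strong group has been cancelled. When the second dominates, it is the sum rate of the two groups. MPD attains either value without being told which case holds.

### C. Multiple Measurement Vectors

Suppose that the nonzero rows have equal norms and are divided equally among $d$ orthogonal directions. Then

$$n^\star=\frac{2kL}{d\log(1+\mathrm{SNR}/d)}.$$

The multiplexing gain identified in [3] is therefore available in polynomial time.

## IV. Conclusion

With a tapered Gaussian matrix, repeated thresholding and projection attain every inequality of the MAC capacity region for support recovery, without knowledge of the nonzero values.

The theorems concern a designed matrix and say nothing about the conjectured gap for i.i.d. matrices. They are asymptotic, and the constants have not been optimized for practical sizes. They also leave open the regime $n=O(k)$ and the sharp constant for exact recovery when $k$ is a fixed power of $m$.

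## Appendix A: The Sum of the SINRs at the Fronts

The choice of parameters gives

$$\Psi(w)\le\eta e^{-\Lambda},\qquad R\le(1+\eta)M. \tag{5}$$

Since $\phi$ is nonincreasing on $[0,\infty)$, every $u\in[0,M)$ satisfies

$$\sum_{r\in\mathcal R}\phi(u-r)\ge\Psi(1)-\Psi(w)\ge1-3\eta\ge\tfrac12. \tag{6}$$

**Lemma 1.** *Let $\mathcal S_0$ and $\mathcal T$ be disjoint subsets of $\mathcal S$, and let $f_i\in[0,M)$, $i\in\mathcal T$, be arbitrary. For $r\in\mathbb Z$ and $i\in\mathcal T$, put*

$$K_r=\sigma^2I+\Gamma(\mathcal S_0)+\sum_{j\in\mathcal T}\Psi(f_j-r)\,\mathbf x_j\mathbf x_j^{\mathsf T},\qquad \beta_i=\sum_{r\in\mathcal R}\phi(f_i-r)\,\mathbf x_i^{\mathsf T}K_r^{-1}\mathbf x_i.$$

*Then*

$$2(1-\eta)\big[C(\mathcal T\cup\mathcal S_0)-C(\mathcal S_0)\big]\le(1+5\eta)\sum_{i\in\mathcal T}\beta_i.$$

*Proof:* Let $K=\sigma^2I+\Gamma(\mathcal S_0)$. For $B_i\succeq0$, the function $\mathbf z\mapsto\log\det(K+\sum_ie^{z_i}B_i)$ is convex. Indeed, by the Cauchy–Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $\mathbf z$.

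Take $B_i=\Psi(f_i-r)\mathbf x_i\mathbf x_i^{\mathsf T}$ and $a_{i,r}=H(f_i-r+1)-H(f_i-r)$. The points $\mathbf z=\mathbf 0$ and $z_i=-a_{i,r}$ give $K_r$ and $K_{r-1}$, respectively. The tangent inequality at $\mathbf z=\mathbf 0$ therefore reads

$$\log\det K_r-\log\det K_{r-1}\le\sum_{i\in\mathcal T}a_{i,r}\Psi(f_i-r)\,\mathbf x_i^{\mathsf T}K_r^{-1}\mathbf x_i. \tag{7}$$

Sum (7) over $r=-w,\dots,M$. The terms belonging to one index $i$ are of three kinds.

- If $r\le\lfloor f_i\rfloor$, then $a_{i,r}\Psi(f_i-r)=\frac{e^\eta-1}{\eta}\phi(f_i-r)$. These terms total at most $(1+\eta)\beta_i$.
- If $r=\lfloor f_i\rfloor+1$, then $a_{i,r}\le2\eta$. The matrices $K_r$ are nondecreasing in $r$, so (6) gives $\mathbf x_i^{\mathsf T}K_r^{-1}\mathbf x_i\le2\beta_i$. This term is at most $4\eta\beta_i$.
- For larger $r$, we have $a_{i,r}=0$.

Hence

$$\log\det K_M-\log\det K_{-w-1}\le(1+5\eta)\sum_i\beta_i.$$

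Here $K_M=K+\Gamma(\mathcal T)$, while $K_{-w-1}\preceq K+\eta e^{-\Lambda}\Gamma(\mathcal T)$ by (5). Every eigenvalue $\lambda$ of $K^{-1}\Gamma(\mathcal T)$ satisfies $1\le1+\lambda\le1+\mathrm{SNR}\le e^\Lambda$, so

$$\log(1+\eta e^{-\Lambda}\lambda)\le\frac{\eta\lambda}{1+\lambda}\le\eta\log(1+\lambda).$$

The sum of $\log(1+\lambda)$ over these eigenvalues is $2[C(\mathcal T\cup\mathcal S_0)-C(\mathcal S_0)]$, and the lemma follows. ∎

## Appendix B: Probability Bounds for MPD

We assume that $R$ divides $n$. Discarding fewer than $R$ rows changes $n$ by a factor $1-o(1)$, which the strict inequality in (14) absorbs. We also let MPD run for all $\lceil L^3\rceil$ passes, which does not change its output. By (3),

$$R=O(\log L),\qquad R(k+\Lambda L)=o(b). \tag{8}$$

For $\mathcal U\subseteq\mathcal S$, the covariance of interference plus noise in block $r$ is

$$\Sigma_r(\mathcal U)=\sigma^2I+\sum_{i\in\mathcal U}p_{r,i}\mathbf x_i\mathbf x_i^{\mathsf T}.$$

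Since $p_{r,i}\le R$, it satisfies

$$\sigma^2I\preceq\Sigma_r(\mathcal U)\preceq Re^\Lambda\sigma^2I. \tag{9}$$

For a tuple $J=(J_r)_{r\in\mathcal R}$ of positive definite matrices, define the SINR that entry $i$ would have at position $u$ by

$$s_i(u;J)=\frac{n}{1+\eta}\sum_{r\in\mathcal R}\phi(u-r)\,\mathbf x_i^{\mathsf T}J_r^{-1}\mathbf x_i.$$

At its actual position, this is

$$s_i(J)\triangleq s_i(u_i;J)=b\sum_rp_{r,i}\,\mathbf x_i^{\mathsf T}J_r^{-1}\mathbf x_i.$$

Finally, put

$$\theta=2(1+6\eta)L,\qquad k_0=ke^{-\eta L/3},$$

$$\Xi(v)=v\Big(2Rd+3+3\log\frac{ek}{v}\Big)+6k_0L+3\sqrt L.$$

By (8), uniformly over $1\le v\le k$,

$$\Xi(v)=O(Rk+\sqrt L)=o(b). \tag{10}$$

We use three standard facts.

- **(F1)** [24] A centered Gaussian vector in $\mathbb R^D$ with covariance $\preceq I$ has squared norm above $2D+3y$ with probability at most $e^{-y}$.
- **(F2)** [25] For $q\ge d$, a $q\times d$ standard Gaussian matrix has smallest singular value below $\sqrt q-\sqrt d-y$ with probability at most $e^{-y^2/2}$.
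- **(F3)** [26] Let $B_i$ be independent centered symmetric $d\times d$ matrices with $B_i\preceq\kappa I$ and $\sum_i\mathsf EB_i^2\preceq vI$. Then $\mathsf P(\lambda_{\max}(\sum_iB_i)\ge y)\le d\exp(-y^2/(2v+2\kappa y/3))$.

**Lemma 2 (False alarms).** *With probability $1-o(1)$, $|\hat{\mathcal S}\setminus\mathcal S|\le k_0$.*

*Proof:* Fix $j\notin\mathcal S$, and run MPD with the selection of $j$ forbidden. This run is independent of $(\mathbf g_{r,j})_r$. It uses the same projections as the true run, up to and including the pass in which the true run first selects $j$.

In each pass of the modified run, the score of $j$ is stochastically dominated by $\chi^2_{Rd}$. The Chernoff bound with parameter $(2+\eta)/(4+4\eta)$ gives

$$\mathsf P(\chi^2_{Rd}\ge\tau)\le e^{O(R)-(1+\eta/2)L}.$$

Summing over passes and indices, $\mathsf E|\hat{\mathcal S}\setminus\mathcal S|\le ke^{-\eta L/2+O(\log L)}=o(k_0)$. Markov's inequality completes the proof. ∎

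The next lemma controls the entries that have a high SINR but are still missed. It is uniform over the selected set, which deals with the dependence between passes.

**Lemma 3 (Missed detections).** *With probability $1-o(1)$, the following holds for every nonempty $\mathcal U\subseteq\mathcal S$ and every $\mathcal F\subseteq[m]\setminus\mathcal S$ with $|\mathcal F|\le k_0$. If the scores are computed from the selected set $\mathcal V=(\mathcal S\setminus\mathcal U)\cup\mathcal F$, and $s_i=s_i(\Sigma(\mathcal U))$, then*

$$\sum_{i\in\mathcal U:\ Z_i<\tau,\ s_i>\theta}s_i\le\eta^{-2}\,\Xi(|\mathcal U|).$$

*Proof:* Condition on the positions and fix $\mathcal U$ and $\mathcal F$. Write $\Sigma_r=\Sigma_r(\mathcal U)$ and

$$W_r=\sum_{i\in\mathcal U}\sqrt{p_{r,i}}\,\mathbf g_{r,i}\mathbf x_i^{\mathsf T}+N_r,$$

where $N_r$ is the $r$th block of noise. Then $P_r^\perp Y_r=P_r^\perp W_r$. The rows of $W_r$ are i.i.d. $\mathcal N(\mathbf 0,\Sigma_r)$, and $W_r$ is independent of $P_r^\perp$.

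In an orthonormal basis of the range of $P_r^\perp$, the matrix $P_r^\perp W_r\Sigma_r^{-1/2}$ is standard Gaussian of size $(b-|\mathcal V|)\times d$. Since $|\mathcal V|\le2k=o(b)$, (F2) gives

$$W_r^{\mathsf T}P_r^\perp W_r\succeq(1-\eta)\,b\,\Sigma_r, \tag{11}$$

except with probability $e^{-\Omega(b)}$. There are at most $(em/k_0)^{k_0}\le e^{2k_0L}$ choices of $\mathcal F$, and hence $e^{O(k)}$ pairs $(\mathcal U,\mathcal F)$. By (8), inequality (11) holds for all pairs and all blocks with probability $1-o(1)$.

Next, regress the vectors $\mathbf g_{r,i}$, $i\in\mathcal U$, on $W_r$:

$$\mathbf g_{r,i}=\sqrt{p_{r,i}}\,W_r\Sigma_r^{-1}\mathbf x_i+\tilde{\mathbf g}_{r,i}.$$

The matrix $(\tilde{\mathbf g}_{r,i})_{i\in\mathcal U}$ is independent of $(W_r,P_r^\perp)$. Its rows are i.i.d. centered Gaussian with covariance $\preceq I$.

Let $\boldsymbol\xi_i=(\Pi_r\tilde{\mathbf g}_{r,i})_{r\in\mathcal R}$. Since $\Pi_rW_r=P_r^\perp W_r$, the triangle inequality and (11) give

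$$\sqrt{Z_i}\ge\sqrt{(1-\eta)s_i}-\|\boldsymbol\xi_i\|_2.$$

If $s_i>\theta$, then $\tau\le(1-\eta)s_i/(1+3\eta)$. If also $Z_i<\tau$, then, because $\eta\le1/30$,

$$\|\boldsymbol\xi_i\|_2\ge\sqrt{(1-\eta)s_i}\,\big(1-(1+3\eta)^{-1/2}\big)\ge\eta\sqrt{s_i}.$$

It remains to show that $\sum_{i\in\mathcal U}\|\boldsymbol\xi_i\|_2^2\le\Xi(v)$, where $v=|\mathcal U|$. Given all the $W_r$ and $P_r^\perp$, the vector $(\boldsymbol\xi_i)_{i\in\mathcal U}$ is centered Gaussian in a space of dimension at most $Rdv$, with covariance $\preceq I$. Apply (F1) with

$$y=v\log(ek/v)+2k_0L+v+\sqrt L.$$

There are at most $(ek/v)^ve^{2k_0L}$ pairs with $|\mathcal U|=v$. The total failure probability is thus at most $\sum_{v\ge1}e^{-v-\sqrt L}=o(1)$. ∎

The last lemma replaces the interference from entries of low SINR by its average over the positions. Define

$$Q_r(J)=\sum_{i\in\mathcal S}p_{r,i}\,\mathbf x_i\mathbf x_i^{\mathsf T}\,\mathbf 1\{s_i(J)\le\theta\}.$$

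For deterministic $J$, let $\bar Q_r(J)=\mathsf EQ_r(J)$.

**Lemma 4 (Averaging).** *There is a deterministic finite set $\mathcal J$ of tuples with the following properties.*

1. *For every tuple $\Sigma$ within the bounds (9), some $J\in\mathcal J$ has $\Sigma_r\preceq J_r\preceq(1+\eta)\Sigma_r$ for all $r$.*
2. *With probability $1-o(1)$, $Q_r(J)\preceq(1+\eta)\bar Q_r(J)+\eta J_r$ for all $J\in\mathcal J$ and all $r$.*

*Proof:* Round each entry of $\Sigma_r$ to the nearest multiple of $\eta\sigma^2/(2d)$, and add $(\eta\sigma^2/2)I$. The result $J_r$ satisfies $0\preceq J_r-\Sigma_r\preceq\eta\sigma^2I\preceq\eta\Sigma_r$. Let $\mathcal J$ consist of all tuples obtained in this way. Then the first property holds, and $\log|\mathcal J|=O(R\Lambda)$.

Fix $J$ and $r$. The summands of $Q_r(J)$ are independent and positive semidefinite. A nonzero summand has $bp_{r,i}\mathbf x_i^{\mathsf T}J_r^{-1}\mathbf x_i\le\theta$, so it is at most $\kappa J_r$ with $\kappa=\theta/b$.

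Multiply the summands on both sides by $(\bar Q_r(J)+J_r)^{-1/2}$. The resulting matrices lie between $0$ and $\kappa I$, and their means sum to at most $I$. After centering, (F3) applies with $v=\kappa$ and $y=\eta$. Hence the stated inequality fails with probability at most $d\exp(-\eta^2b/(3\theta))$. By (8), $R\Lambda=o(b/\theta)$, so a union bound over $J$ and $r$ completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 3

The hypothesis of Theorem 1 is (4) with $\mathcal S_0=\emptyset$, so we treat both theorems together. We work on the intersection of the events in Lemmas 2–4, where the argument is deterministic. Lemma 2 gives

$$|\hat{\mathcal S}\setminus\mathcal S|\le k_0\le k(k/m)^c.$$

In particular, Lemma 3 applies at every pass. Let $\mathcal U_l=\mathcal S\setminus\mathcal S^{(l)}$. We may assume that these sets are nonempty, since otherwise nothing is missed.

*1) Some pass barely reduces the interference.* The quantity

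$$\sum_r\log\det\big(\Sigma_r(\mathcal U_l)/\sigma^2\big)$$

is nonincreasing in $l$. By (9), it lies in $[0,Rd(\Lambda+\log R)]$. It therefore drops by at most $\eta$ from $l$ to $l+1$ for some

$$l<\big\lceil Rd(\Lambda+\log R)/\eta\big\rceil=O(L^2\log L).$$

Fix this $l$, and write $\Sigma_r=\Sigma_r(\mathcal U_l)$. The eigenvalues of $\Sigma_r^{-1}\Sigma_r(\mathcal U_{l+1})$ are at most one, and their product is at least $e^{-\eta}$. Hence

$$\Sigma_r(\mathcal U_{l+1})\succeq(1-\eta)\Sigma_r\quad\text{for all }r.$$

*2) Entries of low SINR account for this interference.* Let

$$\mathcal E=\{i\in\mathcal U_{l+1}:s_i(\Sigma)>\theta\}.$$

These entries had scores below $\tau$ in pass $l+1$. Lemma 3 and (10) give

$$\sum_{i\in\mathcal E}s_i(\Sigma)\le\eta^{-2}\,\Xi(|\mathcal U_l|)=o(b). \tag{12}$$

Since $p_{r,i}\mathbf x_i\mathbf x_i^{\mathsf T}\preceq(s_i(\Sigma)/b)\Sigma_r$, the entries in $\mathcal E$ contribute at most $\eta\Sigma_r$ to $\Sigma_r(\mathcal U_{l+1})$, far enough along the sequence.

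Choose $J\in\mathcal J$ for $\Sigma$ as in Lemma 4. Then $s_i(J)\le s_i(\Sigma)$ for every $i$, so all entries in $\mathcal U_{l+1}\setminus\mathcal E$ are counted in $Q_r(J)$. Consequently,

$$(1-2\eta)\Sigma_r\preceq\sigma^2I+Q_r(J)\preceq\sigma^2I+(1+\eta)\bar Q_r(J)+\eta J_r.$$

As $(1-2\eta)\Sigma_r\succeq(1-3\eta)J_r$, we obtain

$$(1-4\eta)J_r\preceq(1+\eta)\big(\sigma^2I+\bar Q_r(J)\big). \tag{13}$$

*3) No entry outside $\mathcal S_0$ has low SINR.* Let

$$\mathcal T=\{i\in\mathcal S\setminus\mathcal S_0:\ s_i(u;J)\le\theta\text{ for some }u\in[0,M)\}.$$

For $i\in\mathcal T$, let the front $f_i$ be the smallest such $u$. It exists because $s_i(\cdot\,;J)$ is right-continuous.

By (2), the coefficient of $\mathbf x_i\mathbf x_i^{\mathsf T}$ in $\bar Q_r(J)$ is

$$\frac{R}{(1+\eta)M}\int_0^M\phi(u-r)\,\mathbf 1\{s_i(u;J)\le\theta\}\,du.$$

By (5), this is at most $1$ for $i\in\mathcal S_0$ and at most $\Psi(f_i-r)$ for $i\in\mathcal T$. It is zero for all other $i$. Therefore $\sigma^2I+\bar Q_r(J)\preceq K_r$, with $K_r$ as in Lemma 1.

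Now (13) gives $K_r^{-1}\preceq\frac{1+\eta}{1-4\eta}J_r^{-1}$. Since $s_i(f_i;J)\le\theta$, it follows that

$$\beta_i\le\frac{(1+\eta)^2}{1-4\eta}\cdot\frac\theta n\qquad\text{for all }i\in\mathcal T.$$

Lemma 1 then yields $n[C(\mathcal T\cup\mathcal S_0)-C(\mathcal S_0)]\le\rho|\mathcal T|L$, where

$$\rho=\frac{(1+5\eta)(1+\eta)^2(1+6\eta)}{(1-\eta)(1-4\eta)}\le e^{19\eta}<1+\epsilon. \tag{14}$$

This contradicts (4) unless $\mathcal T=\emptyset$. We conclude that

$$s_i(\Sigma)\ge s_i(J)>\theta\qquad\text{for all }i\in\mathcal S\setminus\mathcal S_0. \tag{15}$$

*4) Conclusion of Theorem 3.* By (15), $\mathcal U_{l+1}\setminus\mathcal S_0\subseteq\mathcal E$. By (10) and (12),

$$|\mathcal E|=O\big((Rk+\sqrt L)/L\big)=o(k).$$

Later passes only add indices, so Theorem 3 follows.

*5) Conclusion of Theorem 1.* Now $\mathcal S_0=\emptyset$. The SINRs cannot decrease as entries are removed, so (15) gives $s_i(\Sigma(\mathcal U_t))>\theta$ for all $i\in\mathcal S$ and $t\ge l$. By Lemma 3,

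$$|\mathcal U_{t+1}|\le\frac{\Xi(|\mathcal U_t|)}{2\eta^2L}\qquad\text{for }t\ge l.$$

If $v=|\mathcal U_t|\ge ke^{-cL}$, then $k_0=o(v)$ and $\Xi(v)\le(3c+o(1))vL$, uniformly in $v$. As $c=\eta^2/10$, this gives $|\mathcal U_{t+1}|\le|\mathcal U_t|/2$.

After at most $\lceil L\rceil$ further passes, fewer than $ke^{-cL}=k(k/m)^c$ entries are therefore missed. These passes fit within the limit of $\lceil L^3\rceil$. Adding the false alarms proves the error bound. If $k\le m^{c/2}$, that bound tends to zero, so $\hat{\mathcal S}=\mathcal S$. ∎

## Appendix D: Proof of Theorem 2

We follow the genie-aided MAC argument of [2], with a list version of Fano's inequality. Let $\ell=|\mathcal T|$. Condition on $A$ and on the positions of the vectors outside $\mathcal T$. The positions of the vectors in $\mathcal T$ are then a uniform sample without replacement from $m'=m-k+\ell$ indices. Let $\mathcal I$ be the mutual information between this sample and $Y$, under the conditioning.

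Let $v_t$ be the variance of a uniformly chosen entry of row $t$ of $A$ among these $m'$ columns. Two distinct draws have covariance $-v_t/(m'-1)$. Hence row $t$ of $Y$ has covariance at most

$$\sigma^2I+\frac{m'}{m'-1}\,v_t\,\Gamma(\mathcal T).$$

Moreover, $m'\sum_tv_t\le\|A\|_F^2$ and $m'-1\ge m-k$. The Gaussian bound on entropy and the concavity of $\log\det$ give

$$\mathsf E\,\mathcal I\le\frac n2\log\det\Big(I+\frac{m}{m-k}\cdot\frac{\Gamma(\mathcal T)}{\sigma^2}\Big)\le\frac{m}{m-k}\,nC(\mathcal T).$$

Let $V$ be the number of vectors in $\mathcal T$ whose positions lie in $\hat{\mathcal S}$. If $\hat{\mathcal S}$ were independent of the sample, any $q$ specified positions would all lie in it with probability at most $(2k/m')^q$. Under that product law,

$$\mathsf Ee^{LV}\le(1+2ke^L/m')^\ell\le5^\ell,$$

because $m'\ge m/2$. The variational inequality for relative entropy, together with data processing, now gives under the true law

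$$L\,\mathsf EV\le\mathsf E\,\mathcal I+\ell\log5.$$

Dividing by $\ell L$ proves the first claim.

For the second claim, replace any output of size greater than $2k$ by the empty set, which does not change the probability of exact recovery. Choose $\mathcal T$ to attain the maximum in (1). Exact recovery implies $V=\ell$, so

$$\mathsf P(\hat{\mathcal S}=\mathcal S)\le\mathsf EV/\ell\le1-\epsilon+o(1).\qquad∎$$
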